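# Sharp Limits on the Value of Delayed Observations in Cooperative Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external sensor whose data arrive $d$ steps late can still help a predictor beat its local Kalman filter. Qian and Zheng showed that, for a fixed linear Gaussian system, this improvement decays exponentially in $d$ at a system-dependent rate. We determine how large it can be. Over detectable, non-explosive systems of order $n\ge2$ with bounded local signal-to-noise ratio, the largest reduction in the log-determinant of the error covariance is
$$\big(\lfloor n^2/2\rfloor+o(1)\big)\frac{\log d}{d}.$$
This value is attained by a chain of integrators with identity noise covariances and a bounded local sensor that depends on $d$. On these systems, started from rest, a predictor that knows only the order, the delay and the horizon beats the local Kalman filter in expectation within $O(d\log^2 d)$ steps. When the bound on the log signal-to-noise ratio is at least one, we also determine the largest improvement up to universal constants for every $n\ge2$ and every $d$.

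## 1 Introduction

Networked predictors often combine fresh local measurements with late remote ones. Whether a remote link is worth using depends on how fast its information loses value. We study this question for the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad y^{\mathrm e}_k=C^{\mathrm e}x_k+v^{\mathrm e}_k, \tag{1}$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $y_k^{\mathrm e}\in\mathbb R^{\tilde m}$. A predictor of $y_k$ with delay $d$ may use $y_j$ for $j\le k-1$ and $y^{\mathrm e}_j$ for $j\le k-1-d$.

Qian and Zheng [1] learn such a predictor with $O(\log^3N)$ regret over $N$ steps. Under a symplectic condition, they prove that its advantage over the local Kalman filter eventually grows linearly in $N$. The slope decays exponentially in $d$, and they infer that an exponentially long horizon is needed before cooperation pays off.

These statements concern a fixed system. Their constants involve the stability margin of the local Kalman filter, which can be arbitrarily small even when $A$, the noise covariances and a bound on $C$ are fixed. This leaves a basic question: *how much can a $d$-step-old observation be worth to a system with $n$ states, and how soon can a learner profit from it?*

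### 1.1 Our contributions

All results concern Gaussian systems that are detectable and non-explosive.

- **A uniform limit on the improvement.** We bound the improvement in terms of $n$, $d$ and the local signal-to-noise ratio alone (Theorem 1). The bounds hold for every external sensor and every output dimension.

- **Extremal systems.** Take any plant that has a repeated eigenvalue on the unit circle and is detectable from one scalar output. We construct bounded local sensors, depending on $d$, that attain the rate $\log d/d$ with the best constant for that plant (Theorem 2). Hence the exponential rate in [1, Theorem 1] has no uniform version faster than $\log d/d$.

- **The worst case in all parameters.** For $n\ge2$, we find the exact leading constant over all plants. For log signal-to-noise bounds of at least one, we also find the order jointly in all three parameters (Theorem 3).

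- **Nearly linear break-even horizon.** On the extremal systems, a model-free predictor with known order, delay and horizon attains the best possible slope in expectation. It breaks even within $O(d\log^2d)$ steps, while every predictor needs more than $d$ (Theorem 4).

### 1.2 Related works

- **Forgetting in Kalman filters.** Exponential convergence at a system-dependent rate is classical [2], and it underlies the finite-memory approximations in [1, 3, 4, 5]. Sharan et al. [6] avoid mixing assumptions by bounding the error of a length-$d$ window by the past–future mutual information divided by $d$. We use the same averaging step. That information has classical descriptions through canonical correlations, poles and zeros [7, 8]. It depends only on the law of $y$ and does not control our quantity, which can be large even when $y$ is white (Appendix C).

- **Fundamental limits of filtering.** For $d=0$, our measure of improvement is Geweke's causality measure [9]. It is well known that nonminimum-phase zeros limit filtering accuracy [10], and our examples use this mechanism. To our knowledge, the uniform bounds in $d$ and the matching constructions are new.

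- **Model-free prediction.** Polylogarithmic regret for fixed systems is proved in [1, 4, 5]. Our learner combines exponential weights [11] with a preliminary prediction based on the Cayley–Hamilton theorem, an idea related to [4] and to the predictive hints of [12].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(A)$ for the spectral radius, and $\int$ for the mean over $|z|=1$ when no limits are shown. If $h(z)=\sum_{t\ge0}h_tz^{-t}$ near infinity, then $\mathcal T_T(h)=[h_{i-j}]_{0\le i,j<T}$ is its block lower triangular Toeplitz matrix. The letter $K$ denotes constants that may change between occurrences and do not depend on $d$ or $N$.

## 2 Preliminaries

### 2.1 System model and performance measures

The noises in (1) are independent, white and Gaussian, with covariances $Q,R,R^{\mathrm e}\succ0$. We keep the first assumption of [1].

**Assumption 1.** The pairs $(A,C)$ and $(A,C^{\mathrm e})$ are detectable, and $\rho(A)\le1$.

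The local Riccati map
$$\operatorname{Ric}(X)=AXA^\top+Q-AXC^\top(CXC^\top+R)^{-1}CXA^\top$$
is monotone. Let $P$ be its stabilizing fixed point, and put
$$\check R=CPC^\top+R,\qquad L=APC^\top\check R^{-1},\qquad F=A-LC .$$
Then $\rho(F)<1$. Let $\bar P$ be the corresponding fixed point for both sensors together. By [1, Theorem 1], the optimal steady-state predictor with delay $d$ has error covariance
$$\hat R_d=C\operatorname{Ric}^d(\bar P)C^\top+R .$$
We define the *improvement* and the local *log signal-to-noise ratio* by
$$G_d=\log\frac{\det\check R}{\det\hat R_d},\qquad s=\log\frac{\det\check R}{\det R}.$$
The sequence $G_d$ is nonincreasing and lies in $[0,s]$. The slope in [1, Theorem 3] is $\operatorname{tr}(\check R-\hat R_d)$. It is at most $\|\check R\|G_d$, and it equals $\check R(1-e^{-G_d})$ when $m=1$.

**Example 1.** Consider position and velocity, with
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad C=[-\omega\;\;1],\quad C^{\mathrm e}=[1\;\;0],\quad Q=I,\quad R=R^{\mathrm e}=1 .$$
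The local sensor measures velocity with a small leak from position. Theorem 2 gives $G_d\sim2\log d/d$ for a suitable $\omega\sim\log d/d$. By Theorem 1, no second-order systems with bounded $s$ do asymptotically better. $\square$

### 2.2 The whitening filter

Define
$$g(z)=R^{-1/2}C(zI-A)^{-1}Q^{1/2},\qquad \phi(z)=\check R^{-1/2}\big(I-C(zI-F)^{-1}L\big)R^{1/2}.$$
The transfer function from the normalized noises to the normalized local innovations is
$$\Theta=\phi\,[I,\;g]=\check R^{-1/2}\Big([R^{1/2},\,0]+C(zI-F)^{-1}[-LR^{1/2},\,Q^{1/2}]\Big).$$
It is analytic on $|z|\ge1$, including at infinity. Since the innovations are white, the maximum principle gives
$$\Theta\Theta^*=I\ \text{ on }|z|=1,\qquad \|\Theta(z)\|\le1\ \text{ on }|z|\ge1. \tag{2}$$
The determinant of $\phi$ is
$$f(z)=e^{-s/2}\,\frac{\det(zI-A)}{\det(zI-F)} .$$
By (2), $\det(I+gg^*)=|f|^{-2}$ on the unit circle. Jensen's formula then yields
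$$s=\int\log\det(I+gg^*). \tag{3}$$

## 3 Uniform Limits on the Performance Improvement

### 3.1 Upper bounds

Let $n_\lambda$ be the algebraic multiplicity of an eigenvalue $\lambda$ of $A$. Summing over distinct eigenvalues, set
$$c(A)=\sum_{|\lambda|=1}\lfloor n_\lambda^2/2\rfloor .$$

**Theorem 1.** *Under Assumption 1, the following bounds hold for every $d\ge0$.*

1. $(d+1)G_d\le(n-1)s+n^2+\dfrac{n^2}{2}\log\Big(1+\dfrac{8(d+2)s}{n^2}\Big)$.
2. $(d+1)G_d\le(n-1)s+\lfloor n^2/2\rfloor\log(2d+6)+7n^4$.
3. $(d+1)G_d\le(n-1)s+c(A)\log(d+3)+K_A$, *where $K_A$ depends only on $A$.*

In particular, $G_d\le7/(d+1)$ for every first-order system.

The condition $\rho(A)\le1$ cannot be dropped. For $A=2$, $C=C^{\mathrm e}=R=1$ and $Q=R^{\mathrm e}\to0$, both $s$ and $G_d$ tend to $\log4$, for every $d$.

### 3.2 Proof of Theorem 1

We first replace the external sensor by exact knowledge of an old state. Put
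$$X_t=\operatorname{Ric}^t(0),\qquad \Lambda_t=\log\frac{\det\check R}{\det(CX_tC^\top+R)},\qquad S_T=\sum_{t<T}\Lambda_t .$$
By monotonicity, $\Lambda_t$ is nonnegative and nonincreasing, with $\Lambda_0=s$. Since $\bar P\succeq Q=X_1$,
$$(d+1)G_d\le(d+1)\Lambda_{d+1}\le S_{d+2}-s. \tag{4}$$
We will bound the last expression by each right-hand side in Theorem 1. Factoring the covariance of $y_0,\dots,y_{T-1}$ given $x_0$ into conditional covariances gives
$$S_T=Ts-\log\det\big(I+\mathcal T_T(g)\mathcal T_T(g)^\top\big). \tag{5}$$

The following two lemmas are proved in Appendix A. The first bounds $S_T$ through the open-loop and closed-loop poles. The second reduces the marginally stable case to the stable one.

**Lemma 1.** *Suppose $\rho(A)<1$, and let $\alpha_i$ and $\gamma_i$ be the eigenvalues of $A$ and $F$. Then for every $T$,*
$$S_T\le ns+\mathcal E,\qquad \mathcal E=2\sum_{i,j=1}^n\log\frac{|1-\gamma_i\bar\gamma_j|}{|1-\alpha_i\bar\gamma_j|}.$$

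**Lemma 2.** *Suppose Assumption 1 holds and $0<r<1$. Let $s_r$ and $S_T^{(r)}$ refer to the system $(rA,C,r^2Q,R)$. Then $s_r\le s$ and $S_T\le S_T^{(r)}+2nT\log(1/r)$.*

Set $T=d+2$. From now on, $\alpha_i$, $\gamma_i$, $f$ and $\mathcal E$ refer to the damped system, so $|\alpha_i|\le r$. The lemmas give
$$S_T-s\le(n-1)s+\mathcal E+2nT\log(1/r). \tag{6}$$

**Proof of Part 1.** The power sums $a_l=\sum_i\alpha_i^l$ and $\sigma_l=\sum_i\gamma_i^l$ are real. Expanding the logarithms gives
$$\mathcal E=\sum_{l\ge1}\frac2l\,\sigma_l(a_l-\sigma_l).$$
The $l$-th term is at most $a_l^2/(2l)\le n^2r^{2l}/(2l)$.

On the unit circle, the function
$$-\log|f(z)|^2=s_r+2\operatorname{Re}\sum_{l\ge1}\frac{a_l-\sigma_l}{l}z^{-l}$$
is nonnegative. Its Fourier coefficients are therefore bounded by its mean, so $|a_l-\sigma_l|\le ls$. Thus the $l$-th term is also at most $2ns$.

Choose $r^2=e^{-n/(2T)}$ and put $\beta=8Ts/n^2$. Comparing the sum with an integral and using $e^{-x}\le1/(1+x)$, we obtain
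$$\mathcal E\le\frac{n^2}2\int_0^\infty\min\Big\{\beta,\frac{e^{-x}}x\Big\}dx\le\frac{n^2}2\big(1+\log(1+\beta)\big).$$
The last term of (6) equals $n^2/2$, which proves Part 1.

**Proof of Part 2.** Choose $r=T/(T+1)$, so that the last term of (6) is at most $2n$. On the unit disc, let $\delta(x,y)=|1-x\bar y|$. This function is symmetric. It satisfies the triangle inequality because
$$\delta(x,y)\le\delta(x,u)+|u-y|\le\delta(x,u)+\delta(u,y).$$
We can write $\mathcal E=2\int_0^2H(t)\,dt/t$, where
$$H(t)=\#\{(i,j):\delta(\alpha_i,\gamma_j)\le t\}-\#\{(i,j):\delta(\gamma_i,\gamma_j)\le t\}.$$
We always have $H(t)\le n^2$, and $H(t)\le0$ for $t<1-r$.

Call $t$ *good* if no value of $\delta$ on the $2n$ points $\alpha_i,\gamma_i$ lies in $(t,2t]$. There are at most $3n^2$ such values, and each excludes a set of $dt/t$-measure at most $\log2$. The scales that are not good therefore contribute at most $5n^4$ to $\mathcal E$.

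For good $t$, the relation $\delta\le t$ is transitive. It partitions into classes those points that are related to some point. A class containing $a$ of the $\alpha_i$ and $p$ of the $\gamma_i$ contributes $p(a-p)\le\lfloor a^2/4\rfloor$ to $H(t)$. Hence $H(t)\le\lfloor n^2/4\rfloor$, and
$$\mathcal E\le\lfloor n^2/2\rfloor\log\frac{2}{1-r}+5n^4 .$$
Substituting into (6) proves Part 2.

**Proof of Part 3.** There is $t_A\in(0,1)$ such that $|1-r^2\lambda\bar\lambda'|>t_A$ for all $r\in[1/2,1]$ and all eigenvalues $\lambda,\lambda'$ of $A$, except when $\lambda=\lambda'$ lies on the unit circle.

For good $t\le t_A$, the $\alpha_i$ in a class are therefore copies of a single $r\lambda$ with $|\lambda|=1$. This gives $H(t)\le c(A)/2$. The scales $t>t_A$ contribute at most $2n^2\log(2/t_A)$, and the rest of the argument is unchanged. $\square$

## 4 Extremal Systems

### 4.1 The exact rate for a given plant

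Part 3 of Theorem 1 is sharp for every plant with $c(A)>0$ that is detectable from one scalar output.

**Theorem 2.** *Fix $A,Q,C^{\mathrm e},R^{\mathrm e}$ and $R=1$, with $\rho(A)\le1$ and $c(A)>0$. Suppose $(A,C^{\mathrm e})$ is detectable, and $(A,C_0)$ is detectable for some row vector $C_0$. Then there is a bounded sequence of row vectors $C_d$ such that, for all large $d$, the system with $C=C_d$ satisfies Assumption 1 and*
$$G_d=\big(c(A)+o(1)\big)\frac{\log d}{d}.$$

The construction places approximate zeros of $g$ just outside the unit circle, next to the poles. A steady-state filter cannot invert these zeros, because the inverse is unstable. A predictor that restarts from an old external estimate only has to run the inverse for about $d$ steps. The nearby poles keep the unstable part of its error small for that long.

To make this precise, let $m=1$ and $R=1$. Take distinct points $\zeta_1,\dots,\zeta_J$ with $|\zeta_i|=1+\omega_i$ and $0<\omega_i\le1$. Take multiplicities $p_i$ such that the polynomial $b$ below is real, and define
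$$b(z)=\prod_i(z-\zeta_i)^{p_i},\qquad B(z)=\prod_i\Big(\frac{z-\zeta_i}{\bar\zeta_iz-1}\Big)^{p_i},$$
$$q(z)=\frac{\det(zI-A)}{\det(zI-F)}\prod_i\Big(\frac{z-1/\bar\zeta_i}{z-\zeta_i}\Big)^{p_i}=\sum_{t\ge0}q_tz^{-t}. \tag{7}$$
Here $q_0=1$. Given an estimate $\xi$ of $x_{k-D}$, consider the predictor
$$\tilde y_k=-\sum_{t=1}^Dq_ty_{k-t}+\sum_{t=0}^Dq_tCA^{D-t}\xi . \tag{8}$$

**Lemma 3.** *Suppose Assumption 1 holds. Let $0<\tau\le1/2$, and suppose the discs $|z-\zeta_i|\le\tau\omega_i$ are disjoint, with boundaries $\Gamma_i$. Write $[1,g]=bU+V$, where $U$ and $V$ are rational and have no poles in these discs. For integers $d\ge0$ and $\ell\ge1$, assume*
$$\eta:=\max_{z\in\bigcup_i\Gamma_i}\frac{|z|^{d+\ell}\,\|V(z)\|}{|B(z)|\,\|g(z)\|}\le\frac1J .$$
*Then for every $\chi\ge0$ there is an integer $D\in[d,d+\ell)$ with the following property. If $x_{k-D}-\xi$ is independent of $(w_j,v_j)_{j\ge k-D}$ and has second moment at most $(1+\chi)Q$, then (8) has mean square error at most $\check Re^{-\Upsilon}$, where*
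$$\Upsilon=\sum_i\Big(2p_i\log(1+\omega_i)-2\eta\,\omega_i\log\frac6{\omega_i}\Big)-\frac\chi\ell .$$
*In particular, $G_d\ge\Upsilon$ whenever $\bar P\preceq(1+\chi)Q$.*

The proof is in Appendix B.

**Proof of Theorem 2.** Put $\tau=(\log d)^{-1/2}$ and $\ell=\lfloor\tau d\rfloor$. For each eigenvalue $\lambda$ with $|\lambda|=1$ and $n_\lambda\ge2$, choose
$$p_\lambda=\lfloor n_\lambda/2\rfloor,\quad h_\lambda=n_\lambda-p_\lambda,\quad \omega_\lambda=(1-3\tau)h_\lambda\frac{\log d}d,\quad \zeta_\lambda=(1+\omega_\lambda)\lambda .$$
Set $C_d=C_0b(A)$. These rows are real and bounded. Since $b(A)$ is invertible and commutes with $A$, the pair $(A,C_d)$ is detectable. By (3),
$$s\le\int\log\big(1+\|C_d\|^2\|(zI-A)^{-1}Q^{1/2}\|^2\big)\le K. \tag{9}$$
Part 3 of Theorem 1 now gives the upper bound.

For the lower bound, let $g^\circ=C_0(zI-A)^{-1}Q^{1/2}$. Then
$$g-bg^\circ=C_0\big(b(A)-b(z)I\big)(zI-A)^{-1}Q^{1/2}$$
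is a polynomial in $z$ with bounded coefficients. Take $U=[0,g^\circ]$ and $V=[1,\,g-bg^\circ]$.

Detectability from the single row $C_0$ implies that $\lambda$ has one Jordan block and that $C_0$ does not annihilate its eigenvector. Thus $g^\circ$ has a pole of order exactly $n_\lambda$ at $\lambda$. On $\Gamma_\lambda$, for large $d$, we have
$$\|V\|\le K,\qquad |B|\ge\tau^{p_\lambda}/K,\qquad \|g\|\ge\tau^{p_\lambda}\omega_\lambda^{-h_\lambda}/K,$$
$$|z|^{d+\ell}\le e^{(1+\tau)^2\omega_\lambda d}\le d^{(1-\tau)h_\lambda}.$$
Consequently $\eta\le K(\log d)^ne^{-\sqrt{\log d}}$.

The matrix $\bar P$ is bounded by the steady-state covariance for the external sensor alone, so $\chi$ can be chosen independently of $d$. Since $2p_\lambda h_\lambda=\lfloor n_\lambda^2/2\rfloor$, Lemma 3 gives $G_d\ge\Upsilon$ with
$$\Upsilon=\frac{c(A)\log d-O(\sqrt{\log d})}{d}.\qquad\square \tag{10}$$

**Remark 4.1.** These systems can be chosen to satisfy the symplectic condition [1, Assumption 3]. It holds whenever $A$ is invertible and $C^{\mathrm e}$ has full column rank. Indeed, let $(u_1,u_2)$ be a common eigenvector of the two symplectic matrices, with a common eigenvalue. Subtracting the two equations gives $u_2=Qu_1$. The second block row then gives $u_2=0$, so the vector is zero.

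### 4.2 The worst case over all systems

Let $\mathsf G(n,d,\bar s)$ be the supremum of $G_d$ over all systems of order $n$ that satisfy Assumption 1 and $s\le\bar s$.

**Theorem 3.** *Let $n\ge2$.*

1. *For fixed $n$ and $\bar s>0$, we have $\mathsf G(n,d,\bar s)\sim\lfloor n^2/2\rfloor\log d/d$ as $d\to\infty$.*
2. *For all $d\ge0$ and $\bar s\ge1$, up to universal constant factors,*
$$\mathsf G(n,d,\bar s)\asymp\min\Big\{\bar s,\ \frac{n\bar s+n^2\log\big(1+(d+1)\bar s/n^2\big)}{d+1}\Big\}.$$
3. *If $n-1$ divides $d+1$, then $\mathsf G(n,d,\bar s)/\bar s\to(n-1)/(d+1)$ as $\bar s\to\infty$.*

Thus both leading coefficients in Part 2 of Theorem 1 are optimal. For $\bar s=1$, the improvement can stay of constant order for delays up to order $n^2$, and no longer.

**Proof.** For Part 1, apply Theorem 2 to a single Jordan block with eigenvalue $1$, with $Q=I$, $R^{\mathrm e}=1$ and $C^{\mathrm e}=e_1^\top$. Take $C_0$ to be a small multiple of $e_1^\top$. By (9) and dominated convergence, this ensures $s\le\bar s$. Theorem 1 gives the matching upper bound. Parts 2 and 3 are proved in Appendix C. $\square$

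## 5 Performance Improvement of a Model-Free Predictor

Let $x_0=0$, and let $\check y_k=\mathbb E[y_k\mid y_0,\dots,y_{k-1}]$ be the optimal model-based local prediction. Following [1], we consider
$$\tilde{\mathcal R}_N=\sum_{k=1}^N\|y_k-\tilde y_k\|^2-\sum_{k=1}^N\|y_k-\check y_k\|^2 .$$

**Theorem 4.** *Consider the systems constructed in Theorem 2, with $x_0=0$. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $N$.*

1. *Every predictor with delay $d$, even one that knows the model, satisfies*
$$\mathbb E\tilde{\mathcal R}_N\ge-\big(c(A)+o(1)\big)\check R\,\frac{\log d}{d}\,\max\{N-d,0\}.$$
2. *There is a predictor with delay $d$, given only $n$, $d$ and $N$, such that for all large $d$ and all $N\ge d$,*
$$\mathbb E\tilde{\mathcal R}_N\le-\big(c(A)-o(1)\big)\check R\,\frac{\log d}{d}\,N+K\log^3N .$$
*In particular, $\mathbb E\tilde{\mathcal R}_N<0$ whenever $N\ge K'd\log^2d$, where $K'$ does not depend on $d$.*

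The local sensor here depends on $d$, so the theorem is consistent with exponential decay for each fixed system. It shows that an exponential horizon is not forced by a long delay, even with a fixed plant, fixed noise covariances and bounded sensors.

**Proof of Part 1.** For $k\le d$ no external data are available, so $\check y_k$ is optimal. For $k>d$, revealing $x_{k-d-1}$ still leaves mean square error $\check Re^{-\Lambda_{d+1}}$. The local error is at most $\check R$. Each such step therefore gains at most $\check R\Lambda_{d+1}$. The claim follows from (4), (9) and the proof of Part 3 of Theorem 1.

**Proof of Part 2.** Set all signals and noises to zero at negative times. By (9), $1\le\check R\le K$.

**Step 1: A preliminary prediction.** Let $\mathcal A$ be the set of filters $1+a_1z^{-1}+\dots+a_nz^{-n}$ whose coefficients have $\ell_1$ norm at most $2^n$. It contains $a^\star=z^{-n}\det(zI-A)$. By Cayley–Hamilton, $u=a^\star y$ is a centered Gaussian sequence with variances at most $K$.

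At time $k$, choose $\hat a\in\mathcal A$ minimizing $\max_{k-n\le j<k}|(\hat ay)_j|$, and put $y_k^\circ=-\sum_{i=1}^n\hat a_iy_{k-i}$. The identity $a^\star(\hat ay)=\hat au$ and the minimality of $\hat a$ give
$$|y_k-y_k^\circ|=|(\hat ay)_k|\le2^{n+1}\max_{k-n\le j\le k}|u_j|. \tag{11}$$

**Step 2: A finite family of experts.** Let $Y_j^{\mathrm e}$ stack $y^{\mathrm e}_{j-1},\dots,y^{\mathrm e}_{j-n}$. An expert consists of an integer $D\in[d,2d]$, a row vector $W$, and two polynomials $\pi_1,\pi_2$ in $z^{-1}$ of degree at most $2n$ with constant term one. It predicts
$$-\sum_{t=1}^D(\pi_1/\pi_2)_t\,y_{k-t}+WY^{\mathrm e}_{k-D}.$$
All free coefficients range over $N^{-15n}\mathbb Z\cap[-N^{2n},N^{2n}]$. There are at most $N^K$ experts.

We show that one expert is good. Split the state along the spectral subspaces of $A$ for $|\lambda|<1$ and $|\lambda|=1$. The first component has bounded covariance. On the second subspace, the $n$-step observability matrix of $(A,C^{\mathrm e})$ is injective. Applying a left inverse and then $A^n$ gives a fixed matrix $W_0$ for which $x_j-W_0Y_j^{\mathrm e}$ has bounded covariance.

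Apply Lemma 3 with $\xi=W_0Y^{\mathrm e}_{k-D}$. The predictor (8) has mean square error at most $\check Re^{-\Upsilon}$, with $\Upsilon$ as in (10). This also holds for $k<D$, when some noise terms are absent.

By (7), this predictor has the form of an expert, with bounded polynomial coefficients. The measurement noise contributes $\sum_{t\le D}q_t^2$ to its error for $k\ge D$, so this sum is at most $K$. Since $\|A^t\|\le K(1+t)^{n-1}$, its row $W$ satisfies $\|W\|\le Kd^n\le N^{2n}$.

It remains to round the coefficients. Work with series modulo $z^{-2d-1}$ in the $\ell_1$ norm, which is submultiplicative. The denominator in (7) has roots of modulus at most $1+n\log d/d$, so
$$\|1/\pi_2\|_1\le(2d+1)^{2n}d^{2n}\le N^{6n}.$$
Rounding therefore changes $\pi_1/\pi_2$ by at most $KN^{-3n}$. Each observation up to time $N$ has root mean square at most $KN^n$. Hence some expert has expected total loss at most $N\check Re^{-\Upsilon}+K$.

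**Step 3: Aggregation.** Project every expert's prediction onto $[y_k^\circ-\log N,\,y_k^\circ+\log N]$. Predict with their exponentially weighted average at rate $\theta=1/(8\log^2N)$. For a $\theta$-exp-concave loss and $M$ experts, this rule exceeds the loss of the best expert by at most $\theta^{-1}\log M$ [11, Section 3.3].

Suppose $|y_k-y^\circ_k|\le\log N$ for all $k\le N$. Then projection does not increase any loss, and the squared loss is $\theta$-exp-concave on each interval. The excess loss is thus at most $K\log^3N$.

By (11), the complementary event has probability at most $KNe^{-(\log N)^2/K}$. The total loss never exceeds $\sum_k(|y_k-y_k^\circ|+\log N)^2$. By Cauchy–Schwarz, that event contributes at most $K$ in expectation.

Finally, the bound on $S_T$ from Section 3.2 gives
$$\mathbb E\sum_{k=1}^N(y_k-\check y_k)^2=\check R\sum_{k=1}^Ne^{-\Lambda_k}\ge\check R(N-S_{N+1})\ge\check RN-K\log N .$$
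Therefore $\mathbb E\tilde{\mathcal R}_N\le-\check RN(1-e^{-\Upsilon})+K\log^3N$, and (10) completes the proof. $\square$

## 6 Conclusion

For detectable, non-explosive Gaussian systems of order $n\ge2$ with bounded local signal-to-noise ratio, the largest value of $d$-step-old observations is asymptotically $\lfloor n^2/2\rfloor\log d/d$. On the extremal systems, this value can be learned over a horizon nearly linear in $d$.

We have not determined the best constant for a given plant that has several Jordan blocks for one eigenvalue on the unit circle. The learner of Section 5 also uses too many experts to be practical, and we do not know whether recursive least squares can match its horizon.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

For fixed $T$, both sides are continuous in $(A,C)$ on the set $\rho(A)<1$. Observable pairs are dense there, so we may assume observability.

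Let $O_T$ stack the matrices $\check R^{-1/2}CF^t$ for $t<T$. Start the steady-state filter with error covariance $P$. Its first $T$ normalized innovations have identity covariance, which gives
$$I=O_TPO_T^\top+\mathcal T_T(\Theta)\mathcal T_T(\Theta)^\top. \tag{12}$$
We also have
$$\mathcal T_T(\Theta)\mathcal T_T(\Theta)^\top=\mathcal T_T(\phi)\big(I+\mathcal T_T(g)\mathcal T_T(g)^\top\big)\mathcal T_T(\phi)^\top$$
and $\det\mathcal T_T(\phi)=e^{-Ts/2}$. Together with (5), these identities yield
$$e^{-S_T}=\det(I-PO_T^\top O_T).$$
Write $O$ and $\mathcal T$ for the operators with $T=\infty$, and put $\Omega=O^\top O\succ0$. Since $S_T$ is nondecreasing, $e^{-S_T}\ge\det(I-P\Omega)$.

By (2), $\phi$ is a contraction on $|z|\ge1$. So is its adjugate, whose singular values are products of singular values of $\phi$. Since $\mathcal T(fI)=\mathcal T(\phi)\mathcal T(\operatorname{adj}\phi)$, equation (12) implies
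$$I-OPO^\top\succeq\mathcal T(\phi)\mathcal T(\phi)^\top\succeq\mathcal T(fI)\mathcal T(fI)^\top .$$
Let $\Phi=\sum_tf_tF^t$. Because $f$ is scalar, $\mathcal T(fI)^\top O=O\Phi$. Multiplying the last inequality by $O^\top$ and $O$ gives
$$\Omega-\Omega P\Omega\succeq\Phi^\top\Omega\Phi .$$
Taking determinants and using the spectral mapping theorem,
$$\det(I-P\Omega)\ge(\det\Phi)^2=e^{-ns}\prod_{i,j}\Big|\frac{1-\alpha_i\gamma_j}{1-\gamma_i\gamma_j}\Big|^2 .$$
The spectrum of $F$ is closed under conjugation, so the right-hand side equals $e^{-ns-\mathcal E}$. $\square$

### A.2 Proof of Lemma 2

The damped system has transfer function $g(z/r)$. For complex $u$, let
$$M(u)=[g_{i-j}u^{i-j}]_{i,j<T},\qquad D(u)=\det\big(I+M(u)M(u)^*\big).$$
By Cauchy–Binet, $D$ is a sum of squared moduli of polynomials, so it is subharmonic. For $|u|=1$, the matrices $M(u)$ and $M(1)$ differ by unitary diagonal factors, so $D(u)=D(1)$. The maximum principle gives $D(r)\le D(1)$. By (5), this means
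$$Ts_r-S_T^{(r)}\le Ts-S_T. \tag{13}$$
Now $S_T\ge0$, and $S_T^{(r)}$ is bounded in $T$ by Lemma 1. Dividing by $T$ and letting $T\to\infty$ gives $s_r\le s$.

By the Schur complement formula, every minor of $g(z)$ becomes a polynomial after multiplication by $\det(zI-A)$. Hence
$$\log\big(|\det(zI-A)|^2\det(I+g(z)g(z)^*)\big)$$
is the logarithm of a sum of squared moduli of polynomials, and is subharmonic. By (3) and Jensen's formula, its mean is $s$ on $|z|=1$ and $s_r+2n\log(1/r)$ on $|z|=1/r$. Circle means of a subharmonic function are nondecreasing, so $s-s_r\le2n\log(1/r)$. Substituting into (13) completes the proof. $\square$

## Appendix B. Proof of Lemma 3

Let $\Psi=\Theta/B=\sum_t\Psi_tz^{-t}$, expanded at infinity. Then
$$q\,[1,g]=\check R^{1/2}B(\infty)\Psi,\qquad B(\infty)^2=\prod_i(1+\omega_i)^{-2p_i}.$$
The error of (8) is
$$\sum_{t=0}^Dq_tv_{k-t}+\sum_{t=1}^D(qg)_tQ^{-1/2}w_{k-t}+(qg)_{D+1}Q^{-1/2}(x_{k-D}-\xi).$$
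Put $\Sigma=\sum_{t\le d+\ell}\|\Psi_t\|^2$, and choose $D\in[d,d+\ell)$ with $\|\Psi_{D+1}\|^2\le\Sigma/\ell$. By independence, the mean square error is at most
$$\check R\,B(\infty)^2\,\Sigma\,(1+\chi/\ell). \tag{14}$$

To bound $\Sigma$, we remove the unstable poles of $\Psi$ without changing the coefficients that occur in $\Sigma$. For $z$ outside the discs, let
$$E(z)=\sum_i\frac1{2\pi\mathrm i}\oint_{\Gamma_i}\frac{u^{d+\ell}\Psi(u)}{z-u}\,du .$$
This is the sum of the principal parts of $z^{d+\ell}\Psi(z)$ at the $\zeta_i$, and it vanishes at infinity. Thus $\Psi-z^{-d-\ell}E$ is analytic on $|z|\ge1$, and its coefficients agree with those of $\Psi$ up to index $d+\ell$.

The function $\phi bU/B$ is analytic in the discs, so we may replace $\Psi$ by $\phi V/B$ in the integrals. By (2), $|\phi|\le1/\|g\|$ on each $\Gamma_i$. For $|z|=1$ and $u\in\Gamma_i$, we have $|z-u|\ge|z-\zeta_i|/2$. Therefore, on the unit circle,
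$$\|E(z)\|\le\eta\sum_i\frac{\omega_i}{|z-\zeta_i|}\le J\eta\le1 .$$
The inequality $|e^{\mathrm it}-1-\omega|\ge\max\{\omega,2|t|/\pi\}$ for $|t|\le\pi$ gives
$$\int|z-\zeta_i|^{-1}\le\tfrac12\log(6/\omega_i).$$
Since $\|\Psi\|=1$ on the unit circle, Parseval's identity yields
$$\Sigma\le\int(1+\|E\|)^2\le1+3\int\|E\|\le1+2\eta\sum_i\omega_i\log\frac6{\omega_i}.$$
Substituting into (14) and using $1+x\le e^x$ gives the bound $\check Re^{-\Upsilon}$.

Finally, take $\xi$ to be the centralized steady-state prediction of $x_{k-D}$. Since $D\ge d$, the predictor (8) is admissible with delay $d$, so $G_d\ge\Upsilon$. $\square$

## Appendix C. Proof of Parts 2 and 3 of Theorem 3

Put $T=d+1$ and $Z=T\bar s/n^2$. All implied constants in this appendix are universal.

For the upper bound in Part 2, use $G_d\le\bar s$ when $Z\le1$ and Part 1 of Theorem 1 when $Z>1$. The upper bound in Part 3 follows from Part 2 of Theorem 1. The lower bounds use two constructions.

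### C.1 An all-pass system

For $0<a<1$, take a stable realization $C(zI-A)^{-1}\beta$ of order $n$ of
$$\mu z^{-1}\frac{az^{n-1}-1}{z^{n-1}-a}.$$
Set $R=1$, $Q=\beta\beta^\top+\varepsilon I$, $C^{\mathrm e}=I$ and $R^{\mathrm e}=\varepsilon I$.

As $\varepsilon\to0$, the stationary local output becomes white, and $s\to\log(1+\mu^2)$ by (3). Also $\bar P\to\beta\beta^\top$. Thus $\hat R_d$ tends to the variance of $y_{d+1}$ given $x_0,y_0,\dots,y_d$ in the system with $\varepsilon=0$.

Given $x_0$, the sequence $y_1,y_2,\dots$ in that system splits into $n-1$ independent interleaved sequences. The sample $y_{d+1}$ has $j=\lfloor d/(n-1)\rfloor$ predecessors in its own sequence. The first $j$ samples of each sequence have covariance
$$(1+\mu^2)I-\mu^2uu^\top,\qquad u=\sqrt{1-a^2}\,(1,a,\dots,a^{j-1})^\top .$$
Its determinant is $(1+\mu^2)^{j-1}(1+\mu^2a^{2j})$. Taking the ratio of consecutive determinants gives
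$$G_d\to\log\frac{1+\mu^2a^{2j}}{1+\mu^2a^{2j+2}}.$$

Let $\mu^2\uparrow e^{\bar s}-1$, and take $a^2=e^{-x}$ with
$$x=\frac{\bar s}{j+1}=\frac{\bar s}{\lceil T/(n-1)\rceil}.$$
With $\vartheta=1-e^{-\bar s}\ge1/2$, concavity of the logarithm gives
$$\mathsf G\ge\log\frac{1+\vartheta e^x}{1+\vartheta}\ge\max\{x/3,\ x-\log3\}.$$
This proves Part 3, and it shows that
$$\mathsf G\gtrsim\min\{\bar s,\ n\bar s/T\}. \tag{15}$$

### C.2 A chain of integrators

We claim that for $1\le\bar s\le n$,
$$\mathsf G\gtrsim\frac{n^2}{T}\log(1+Z). \tag{16}$$

First suppose $Z\ge Z_0$, where $Z_0$ is a large universal constant. Let $A$ be the Jordan block with eigenvalue $1$, and put
$$p=\lfloor n/2\rfloor,\quad h=n-p,\quad \nu=\frac{\bar s}{2n},\quad \omega=\frac{h\log Z}{8T},\quad \zeta=1+\omega .$$
Then $\nu\le1/2$ and $\omega/\nu\le(\log Z)/(4Z)\le1/2$. Choose
$$C=\nu^he_1^\top(A-\zeta I)^p,\quad Q=\operatorname{diag}(\varepsilon^2,\dots,\varepsilon^2,1),\quad R=1,\quad C^{\mathrm e}=I,\quad R^{\mathrm e}=\varepsilon^3I .$$
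Assumption 1 holds, and $\bar P\preceq Q+\varepsilon^3AA^\top\preceq(1+4\varepsilon)Q$.

The last entry of $g$ is $\nu^h(z-\zeta)^p/(z-1)^n$, and the other entries are proportional to $\varepsilon$. On the unit circle $|z-\zeta|\ge|z-1|$, so (3) gives
$$\lim_{\varepsilon\to0}s\le h\int\log\Big(1+\frac{\nu^2}{|z-1|^2}\Big)+2p\log\zeta\le h\nu+2p\omega\le\frac{\bar s}2 .$$
Here we used that the integral equals $2\operatorname{arsinh}(\nu/2)\le\nu$.

Apply Lemma 3 with $\tau=1/2$ and $\ell=1$, taking $V$ to be $[1,g]$ with its last entry set to zero. On $|z-\zeta|=\omega/2$ we have $|\zeta z-1|\le4\omega$ and $|z-1|\le3\omega/2$. Hence
$$|B|\ge8^{-h},\qquad \|g\|\ge\Big(\frac{2\nu}{9\omega}\Big)^h,\qquad |z|^T\le Z^{3h/16},$$
and $\|V\|\to1$ as $\varepsilon\to0$. For small $\varepsilon$,
$$\eta\le Z^{3h/16}(40\omega/\nu)^h\le\big(10Z^{-13/16}\log Z\big)^h\le Z^{-n/4}.$$
Since $\bar s\ge1$, we have $6/\omega\le96nZ$. For large $Z_0$ it follows that $\eta\log(6/\omega)\le1/4$ for all $n\ge2$. Letting $\varepsilon\to0$ and using $ph\ge2n^2/9$, we obtain
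$$\mathsf G\ge2p\log(1+\omega)-\frac\omega2\ge\frac{p\omega}2\ge\frac{n^2\log Z}{72\,T}.$$

If $Z<Z_0$, increase $T$ to $\lceil Z_0n^2/\bar s\rceil\le2Z_0n^2/\bar s$. Since $\mathsf G$ is nonincreasing in $d$, the last bound gives $\mathsf G\gtrsim\bar s\ge n^2T^{-1}\log(1+Z)$. This proves (16).

For $\bar s\le n$, the lower bound in Part 2 follows from (15) and (16). For $\bar s>n$, we have
$$n^2\log(1+Z)\le n^2\log(1+T/n)+n\bar s .$$
Since $\mathsf G$ is nondecreasing in $\bar s$, the lower bound then follows from (15), together with (16) applied at $\bar s=n$. $\square$
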